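# Large-Margin Classification from Passive Triplets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classification when the objects are known only through random, noisy answers to questions of the form *is $x_i$ closer to $x_j$ or to $x_k$?* We show that, for large-margin learning, such answers are essentially as good as the kernel itself. Suppose that, in an arbitrary metric space, some unknown nonincreasing function of the distance separates the classes with margin $\gamma$. Given $n$ labels and any fixed fraction of the triplets, a polynomial-time boosting algorithm has error $\tilde O(1/(\gamma^2n))$. This is the rate of the support vector machine that knows the kernel. We also determine how few triplets can suffice. For margin $1/\log n$ and $m$ triplets, the minimax error is $\tilde\Theta(n/m^{2/3})$ in general and $\tilde\Theta(\sqrt{n/m})$ for positive semidefinite similarities. Learning thus becomes possible at about $n^{3/2}$ and $n$ triplets, respectively. Finally, no embedding chosen without the labels preserves soft margins.

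## 1 Introduction

Comparison-based learning replaces feature vectors and distances by triplets, that is, by relations $d(x_i,x_j)<d(x_i,x_k)$ for an unknown metric $d$ (Agarwal et al., 2007; Jain et al., 2016; Kleindessner and von Luxburg, 2017). Triplets are often collected passively: the learner receives a random fraction of them, some are wrong, and no others can be requested. The basic question is how much accuracy is lost by seeing these comparisons instead of the data.

Perrot and von Luxburg (2019) introduced TripletBoost for classification in this setting and left two problems open. First, their generalization bound involves the number $m$ of triplets only through the training margins that the algorithm happens to reach. They asked for a bound explicit in $m$, and expected it to need a complexity measure for general metric spaces. Second, they proved that a vote of their triplet classifiers abstains unless $m=\Omega(n^{3/2})$. They asked how many triplets suffice for good accuracy.

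To our knowledge, other work does not answer these questions. Comparison-based forests choose their triplets actively (Haghiri et al., 2018). Cui et al. (2020) have access to features, and Perrot et al. (2020) cluster under a planted model. The bounds of Jain et al. (2016), Alon et al. (2024) and Arvanitakis et al. (2026) concern the prediction of triplets rather than labels. Wang et al. (2007) boost comparisons under the assumption that the comparisons themselves are predictive. Margin theories for general similarities and metrics use numerical values (Balcan et al., 2008; Ashlagi et al., 2026). Even with these values, treating a kernel as a mere similarity can turn a margin $\gamma$ into $\gamma^2$ (Balcan et al., 2008).

In this paper we answer both questions under a margin assumption alone. No dimension or covering number of the space enters the bounds. For a fixed noise level, we obtain the following minimax errors, up to logarithmic factors and capped at a constant.

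| Similarity | Regime | Minimax error |
|---|---|---|
| general or positive semidefinite | fixed fraction of the triplets, any $\gamma\le1/2$ | $1/(\gamma^2n)$ |
| positive semidefinite | any $m\ge1$, $1/\log n\le\gamma\le1/2$ | $\sqrt{n/m}$ |
| general | any $m\ge1$, $\gamma=1/\log n$ | $n/m^{2/3}$ |

The first rate is the classical optimum for a learner that knows the kernel (Vapnik, 1998). The last shows that the $n^{3/2}$ barrier holds for every algorithm and can be attained. All the upper bounds are achieved in polynomial time. The main idea is that *symmetry* leaves very little freedom to a similarity matrix whose rows are ordered in a prescribed way.

## 2 The OrdinalBoost Algorithm

Let $(\mathcal X,d)$ be an unknown metric space, with $d$ jointly measurable. Let $\mathcal D$ be a distribution on $\mathcal X\times\{\pm1\}$. We draw $n\ge3$ training examples $(x_i,y_i)$ and a test example $(x_0,y_0)$ independently from $\mathcal D$.

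A *question* consists of an anchor $i$ and an unordered pair $\{j,k\}$ of other indices in $\{0,\dots,n\}$. Its true answer says which of $x_j,x_k$ is closer to $x_i$. Ties are broken by independent uniform tags attached to the examples. Independently, each question is answered with probability $p$, and each answer is flipped with probability $\eta<1/2$. We write
$$\kappa=1-2\eta,\qquad q=p\kappa^2,\qquad m=p(n+1)\binom n2 .$$
The learner sees the training labels and the answers, and must predict $y_0$. Error probabilities are taken over all of this randomness.

**Definition 1 (Margin).** A *similarity* is a function $s=\varphi\circ d$ with $\varphi:[0,\infty)\to[0,1]$ nonincreasing. The distribution $\mathcal D$ has *margin* $\gamma$ if, for some similarity $s$, every finite sequence of examples from some set of full measure satisfies
$$\sum_{i,j=1}^M y_iy_j\,s(x_i,x_j)\ \ge\ \gamma^2M^2,\tag{1}$$
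where $M$ is the length of the sequence. It has *kernel margin* $\gamma$ if $s$ can be taken positive semidefinite.

For a kernel, (1) is the dual form of the usual hard margin. By Cauchy–Schwarz, it holds whenever $yf(x)\ge\gamma$ almost surely for some $f$ of norm one in the reproducing kernel Hilbert space (RKHS) of $s$.

The definition also covers linear separation in the unit ball of a Hilbert space. Suppose that $y(\langle w,x\rangle+b)\ge\gamma$ with $\|w\|,|b|\le1$. The function $(\langle w,x\rangle+b)e^{-\|x\|^2/2}$ has norm at most $\sqrt2$ for the kernel $e^{-d^2/2}$, which gives kernel margin $\gamma/\sqrt{2e}$.

The learner knows $p$, $\eta$, $\gamma$ and which of the two assumptions is made. It does not know $\varphi$. Below, $C,c>0$ are absolute constants that may change from line to line, and $\|\cdot\|_1$ is the entrywise norm.

### 2.1 Weak Learners

The weak learners receive the answers to the questions among $N\ge3$ examples. They predict the $N$ labels in order, seeing each label after predicting it. Set $\alpha_t=y_t$ if prediction $t$ is wrong, and $\alpha_t=0$ otherwise. Let $M$ be the number of mistakes, and let $S_{ij}=s(x_i,x_j)$. Applying (1) to the mistakes gives
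$$\gamma^2M^2\le\alpha^\top S\alpha.\tag{2}$$
The task is to keep the right-hand side small without knowing $S$.

**The ordinal perceptron.** We first estimate, for each anchor $i$, a ranking $\pi_i:[N]\to[N]$ of the examples from nearest to farthest. Appendix B gives two procedures for this. *Local sorting* treats the anchors separately, and *joint sorting* exploits positive semidefiniteness.

Let $\mathcal R$ be the set of matrices in $[0,1]^{N\times N}$ whose row $i$ is nonincreasing along $\pi_i$ for every $i$. Define
$$\Phi(\alpha)=\max_{R\in\mathcal R}\Big\{\sum_{i\ne j}\alpha_i\alpha_jR_{ij}-32\,\|R-R^\top\|_1\Big\}.$$
This is the value of a linear program. At time $t$, let
$$F_t(u)=\mathbb E_\sigma\,\Phi(\alpha_1,\dots,\alpha_{t-1},u,\sigma_{t+1},\dots,\sigma_N),$$
where the $\sigma_i$ are independent uniform signs. We estimate $F_t(1)-F_t(-1)$ from $N^4$ fresh samples of $\sigma$, and predict the sign of the estimate.

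Optimizing over the similarity is an idea from kernel learning (Lanckriet et al., 2004; Ying and Campbell, 2010). Averaging over random future signs follows Rakhlin et al. (2012).

**The ball perceptron.** For very few triplets and a general similarity, we run the ordinary perceptron. It has one feature for each pair $(a,b)$, which estimates whether the example is closer to $x_a$ than $x_b$ is. Up to normalization and resampling, these are the features of the kernel $k_2$ of Kleindessner and von Luxburg (2017).

### 2.2 OrdinalBoost

We combine weak learners by boost-by-majority (Freund, 1995), arranged so that each round trains on questions that earlier rounds have not used. Let $T=\lceil8\log n\rceil$, and let $\xi_1,\dots,\xi_T$ be independent signs equal to $+1$ with probability $3/4$. Put
$$\Psi_t(u)=\mathbb P[u+\xi_{t+1}+\dots+\xi_T\le0],\qquad \omega_t(u)=\Psi_t(u-1)-\Psi_t(u+1)\in[0,1].$$

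**Algorithm 1 (OrdinalBoost).** *Input:* the training labels, the answers, a weak learner and a size $N$.

1. Form $T$ disjoint batches of $B=\lfloor n/T\rfloor$ training examples.
2. For $t=1,\dots,T$:
   - Accept each $(x,y)$ in batch $t$ with probability $\omega_t\big(y\sum_{j<t}h_j(x)\big)$. Let $U_t$ be the list of the first $N-1$ accepted examples.
   - For the test example and each example $x$ in a later batch, insert $x$ into $U_t$ at a uniformly random position. Run the weak learner on this list, with fresh coins, and let $h_t(x)$ be its prediction at that position.
   - If fewer than $N-1$ examples were accepted, set $h_t=+1$ instead.
3. Return $H(x_0)=\operatorname{sign}\sum_th_t(x_0)$.

## 3 Theoretical Analysis

We first show that rankings can stand in for the values of a symmetric similarity (Theorem 1). We then find sample sizes at which the weak learners succeed (Theorem 2) and deduce the main error bound (Theorem 3). The last two results give lower bounds for all learners (Theorem 4) and an obstruction for embeddings (Theorem 5).

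### 3.1 Rankings and Weak Learners

The quality of the rankings is measured by $\delta=\min_{R\in\mathcal R}\|S-R\|_1$.

**Theorem 1 (Rankings can replace similarities).** *For any rankings $\pi_1,\dots,\pi_N$, we have $\mathbb E\,\Phi(\sigma)\le CN\log^2N$. For any labels and any symmetric $S\in[0,1]^{N\times N}$, the ordinal perceptron satisfies*
$$\mathbb E\,\alpha^\top S\alpha\le CN\log^2N+65\,\delta .$$

*Proof.* See Appendix A. ∎

Without the penalty on asymmetry, each row could choose its own best prefix. Then $\mathbb E\,\Phi(\sigma)$ would be of order $N^{3/2}$, and (2) would give a sample size of $\gamma^{-4}$. Symmetry reduces this to about $\gamma^{-2}$.

**Theorem 2 (Weak learning from passive triplets).** *Fix $N$ examples with distinct tags, all of whose subsequences satisfy (1). If $N\ge CD\log^4N$, then $\mathbb E M\le N/4$ in each of the following cases:*

1. *$D=1/(\gamma^2q)$, for the ordinal perceptron with local sorting;*
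2. *$D=1/(\gamma^3q^{1/2})$, for the ordinal perceptron with joint sorting, provided that $S$ is positive semidefinite;*
3. *$D=1/(\gamma^6q^{2/3})$, for the ball perceptron.*

*Proof.* See Appendix B. ∎

The ordinal perceptron also tolerates margin violations. If $s$ is positive semidefinite and $f$ is in its RKHS, then
$$M-\sum_t(1-y_tf(x_t))_+\le\sum_t\alpha_tf(x_t)\le\|f\|\sqrt{\alpha^\top S\alpha}.$$
With local sorting, Theorem 1 and Lemmas 2 and 3 therefore give
$$\frac{\mathbb EM}N\le\frac1N\sum_t(1-y_tf(x_t))_++\frac{C\|f\|\log^2N}{\sqrt{qN}}+\frac1N.\tag{3}$$
This is the usual soft-margin bound up to logarithms and the factor $q^{-1/2}$. One algorithm achieves it for all such $s$ and $f$.

### 3.2 Boosting Guarantees

**Theorem 3 (Generalization from passive triplets).** *Suppose that $\mathcal D$ has margin $\gamma$. With a suitable weak learner and size $N$, OrdinalBoost satisfies*
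$$\mathbb P[H(x_0)\ne y_0]\le\frac{C\log^6n}{n}\,\min\Big\{\frac1{\gamma^2q},\ \frac1{\gamma^6q^{2/3}}\Big\}.$$
*If $\mathcal D$ has kernel margin $\gamma$, it satisfies*
$$\mathbb P[H(x_0)\ne y_0]\le\frac{C\log^6n}{n}\,\min\Big\{\frac1{\gamma^2q},\ \frac1{\gamma^3q^{1/2}}\Big\}.$$
*The algorithm uses polynomially many in $n$ arithmetic operations, linear programs and matrix exponentials.*

*Proof.* See Appendix C. ∎

Since $q$ is of order $\kappa^2m/n^3$, these bounds are explicit in the number of triplets and in the noise.

### 3.3 Lower Bounds on the Number of Triplets

**Theorem 4 (Lower bounds for all learners).** *Fix $n,p,\eta$ and any learner.*

1. *If $\gamma\le1/2$, there is a distribution with kernel margin $\gamma$, on a finite metric space, for which the error is at least*
$$c\min\Big\{1,\frac1{\gamma^2nq^{1/2}}\Big\}.$$
2. *If $\gamma^2\le c/\log(2/q)$, there is a distribution with margin $\gamma$, on a finite metric space, for which the error is at least*
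$$c\min\Big\{1,\frac1{\gamma^2nq^{2/3}\log(2/q)}\Big\}.$$

*Proof.* See Appendix D. ∎

Theorems 3 and 4 give the table in the introduction. They also determine the total cost of learning.

**Corollary 1 (Triplet complexity).** *Fix $\eta$, and let $\gamma\le1/2$ and $\varepsilon<c$. Under either margin assumption, the least $m$ that guarantees error $\varepsilon$, over all choices of $n$ and $p$, is $\tilde\Theta(\gamma^{-6}\varepsilon^{-3})$. It is attained with the optimal number $\tilde\Theta(\gamma^{-2}\varepsilon^{-1})$ of labels.*

*Proof.* For the upper bounds, take $p=1$ in Theorem 3. Theorem 4 forces $n\sqrt p\ge c/(\gamma^2\varepsilon)$, and $m\ge cpn^3\ge c(n\sqrt p)^3$. ∎

Our model lets the test example take any position in a triplet, whereas TripletBoost uses it only as an anchor. The next example shows that the other positions are needed.

**Example 1.** Let $v,e_1,\dots,e_L$ be orthonormal, and let the two classes be equally likely. Place the positive class at $v/2$ and spread the negative class uniformly over $e_1,\dots,e_L$. The linear margin is $1/4$. Unless it repeats a negative training point, the test point ranks all positives first and all negatives second, with ties inside each class. This ranking does not depend on its label. Any learner that uses the test point only as an anchor thus has error at least $1/2-n/L$, even when $p=1$ and $\eta=0$.

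### 3.4 Embeddings Lose Margin

One might hope to obtain (3) by computing an ordinal embedding or a triplet kernel, and then applying the standard margin bound. This fails even if the embedding is given the true coordinates.

**Theorem 5 (No embedding preserves soft margins).** *Let $x$ be uniform on $[0,1]^3$ with the Euclidean metric. For each integer $J\ge2$ there is a finite family of labellings with the following properties.*

1. *For each labelling, some positive semidefinite similarity has a function of RKHS norm at most $CJ\sqrt{\log J}$ and expected hinge loss at most $1/100$.*
2. *Let $\Lambda$ be any measurable map into the unit ball of a separable Hilbert space. For at least $99\%$ of the labellings, every function $\langle w,\Lambda(x)\rangle+b$ with expected hinge loss at most $1/2$ has $\|w\|\ge cJ^{3/2}$.*

*Proof.* See Appendix E. ∎

For fixed $q$, bound (3) gives small error here with $\tilde O(J^2)$ examples. The margin bound after any fixed embedding needs $\Omega(J^3)$.

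## 4 Conclusion

A fixed fraction of noisy, passive triplets is enough to match the large-margin rate of a learner that knows the kernel, up to logarithms and in every metric space. With fewer triplets and margin $1/\log n$, the threshold for learning is about $n^{3/2}$ in general and about $n$ for kernels.

Some questions remain open. When $\gamma$ and $q$ both decay polynomially, our bounds do not match; for kernels they differ by a factor $\min\{q^{-1/2},\gamma^{-1}\}$, up to logarithms. The $n^{3/2}$ lower bound needs $\gamma=O(1/\sqrt{\log n})$, so it does not cover a constant margin. Finally, the algorithm uses the noise level and its running time is a polynomial of high degree. We have not evaluated it empirically.

## A Proof of Theorem 1

For a vector of radii $r\in\{0,\dots,N\}^N$, put
$$R^r_{ij}=\mathbb I[\pi_i(j)\le r_i],\qquad e(r)=\|R^r-(R^r)^\top\|_1.$$
When $e(r)$ is small, a few radii nearly determine all the others.

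**Lemma 1 (Short descriptions).** *For every integer $k\ge1$ there is a set of at most $(N+1)^{2k}$ radius vectors that contains, for every $r$, a vector $\hat r$ with*
$$\|r-\hat r\|_1\le4e(r)+2N^2/k.$$

*Proof.* Given anchors $a_1,\dots,a_k$ and their radii, we know $R^r_{a_li}$ for all $l$ and $i$. Let $\hat r_i$ be the smallest radius that minimizes the number of $l\le k$ with $\mathbb I[\pi_i(a_l)\le\hat r_i]\ne R^r_{a_li}$. This rule has at most $(N+1)^{2k}$ possible outputs $\hat r$.

Fix $r$ and $i$, and draw $a_1,\dots,a_{k+1}$ independently and uniformly. Call an index $a$ *bad* if $R^r_{ia}\ne R^r_{ai}$. Let $e_i$ be the number of bad indices, and $b$ the number of bad samples among the $k+1$.

Let $I$ be the set of indices on which row $i$ of $R^r$ and row $i$ of $R^{\hat r}$ differ, so that $|I|=|r_i-\hat r_i|$. Within $I$, the radius $r_i$ errs exactly on the bad samples, and $\hat r_i$ errs exactly on the others. By minimality, $I$ contains at most $2b$ of the first $k$ samples.

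Call a sample *near* if at most $2b$ other samples have their rank on the same side of $r_i+\frac12$ and at least as close to it. There are at most $2(2b+1)$ near samples. If $a_{k+1}\in I$, then $a_{k+1}$ is near. Exchangeability gives
$$\frac{\mathbb E|I|}N=\mathbb P[a_{k+1}\in I]\le\frac{4\,\mathbb Eb+2}{k+1}=\frac{4e_i}N+\frac2{k+1}.$$
Summing over $i$ shows that some choice of anchors gives the claimed bound. ∎

**Bound on $\mathbb E\,\Phi(\sigma)$.** The objective defining $\Phi$, evaluated at $R$, is the average over $\tau\in[0,1]$ of its values at the matrices $\mathbb I[R>\tau]$. The maximum is therefore attained at some $R^r$.

The decoupling inequality (Foucart and Rauhut, 2013, Theorem 8.11) says that replacing $(\sigma_i\sigma_j)_{i\ne j}$ by $(4\sigma_i\sigma'_j)_{i\ne j}$, with $\sigma'$ an independent copy of $\sigma$, cannot decrease the expectation of a convex function. Hence
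$$\mathbb E\,\Phi(\sigma)\le4\,\mathbb E\max_r\{Z(r)-8e(r)\},\qquad Z(r)=\sum_{i\ne j}\sigma_i\sigma_j'R^r_{ij}.$$

Write $Z(r)=\sum_i\sigma_iP_i(r_i)$, where $P_i(\rho)$ is the sum of $\sigma'_j$ over $j\ne i$ with $\pi_i(j)\le\rho$. Define
$$\Gamma=\max_{i,\ \rho\ne\rho'}\frac{|P_i(\rho)-P_i(\rho')|}{\sqrt{|\rho-\rho'|}}.$$
This is a maximum of at most $N^3$ absolute values of $1$-subgaussian variables, so $\mathbb E\,\Gamma\le C\sqrt{\log N}$. Given $\sigma'$, the increment $Z(u)-Z(v)$ is subgaussian with variance proxy $\Gamma^2\|u-v\|_1$.

For $0\le j\le\lceil\log_2N\rceil$, let $\mathcal N_j$ be the set of Lemma 1 with $k=2^j$, and let $\mathcal N_{-1}=\{0\}$. Let $\Delta_j$ be the maximum of $|Z(u)-Z(v)|$ over $(u,v)\in\mathcal N_j\times\mathcal N_{j-1}$ with $\|u-v\|_1\le18N^22^{-j}$. The subgaussian maximal inequality gives
$$\mathbb E\Delta_j\le C\,\mathbb E\Gamma\,\sqrt{N^22^{-j}\cdot2^j\log N}\le CN\log N.$$

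Fix $r$, with approximations $r^{(j)}\in\mathcal N_j$. Let $j^*$ be the largest level with $2^{j^*}e(r)\le N^2$; it exists because $e(r)\le N^2$. For $-1\le j\le j^*$ we have $\|r-r^{(j)}\|_1\le6N^22^{-j}$. Consecutive approximations are thus among the pairs defining $\Delta_j$, and $Z(r^{(j^*)})\le\sum_j\Delta_j$.

Either $2^{j^*}\ge N$ or $N^22^{-j^*}<2e(r)$. In both cases,
$$|Z(r)-Z(r^{(j^*)})|\le\|r-r^{(j^*)}\|_1\le8e(r)+2N.$$
So $Z(r)-8e(r)\le2N+\sum_j\Delta_j$ for every $r$. This proves the first claim.

**Bound for the perceptron.** The function $\Phi$ is a maximum of functions that are affine in each coordinate, so $F_t$ is convex. Both $F_t(0)$ and $\min\{F_t(1),F_t(-1)\}$ are therefore at most
$$\tfrac12\big(F_t(1)+F_t(-1)\big)=F_{t-1}(\alpha_{t-1}).$$
For $t=1$, read the right-hand side as $\mathbb E\,\Phi(\sigma)$.

If the sign of $F_t(1)-F_t(-1)$ is estimated correctly, then $F_t(\alpha_t)$ is one of these two values. Otherwise it exceeds $F_{t-1}(\alpha_{t-1})$ by at most the estimation error. Since $0\le\Phi\le N^2$, this error has expected absolute value at most $1$. Summing over $t$ gives $\mathbb E\,\Phi(\alpha)\le\mathbb E\,\Phi(\sigma)+N$.

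Finally, choose $R\in\mathcal R$ with $\|S-R\|_1=\delta$. Since $S$ is symmetric, $\|R-R^\top\|_1\le2\delta$. Thus $\alpha^\top S\alpha\le N+\delta+\Phi(\alpha)+64\delta$. ∎

## B Proof of Theorem 2

The examples are fixed throughout. Let $\pi_i^*$ be the true ranking from anchor $i$, with $i$ placed first. Put $c_{ijk}=\operatorname{sign}(\pi_i^*(k)-\pi_i^*(j))$, which is $0$ when $j=k$. Then $c_{ijk}(S_{ij}-S_{ik})=|S_{ij}-S_{ik}|$.

### B.1 Independent Answers

Each question is answered at most once. We first simulate independent repetitions, using a reduction to randomized response as in Kairouz et al. (2015). Set
$$J=\lceil4\log_2N\rceil+8,\qquad\kappa'=\tanh(\kappa/J),\qquad\lambda=p\kappa'^2/2.$$
Note that $cq/\log^2N\le\lambda\le1$.

**Lemma 2 (Simulation).** *The learner can simulate the following model up to total variation $1/(256N)$. Independently for each $(i,j,k)\in[N]^3$, it receives a $\mathrm{Poisson}(p/2)$ number of independent signs with mean $\kappa'c_{ijk}$.*

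*Proof.* If an index is repeated, $c_{ijk}$ is known and the signs can be generated directly.

Otherwise, keep an answered question with probability $(1-e^{-p})/p$. If it is kept, draw $\ell$ from $\mathrm{Poisson}(p)$ conditioned to be positive. For all other questions set $\ell=0$. Then $\ell\sim\mathrm{Poisson}(p)$. The probability that some $\ell$ exceeds $J$ is at most $N^3/(J+1)!\le1/(256N)$.

For $1\le\ell\le J$, let $P_\pm$ be the law of $\ell$ independent signs with mean $\pm\kappa'$. At each $z\in\{\pm1\}^\ell$,
$$\frac{|P_+-P_-|}{P_++P_-}=\Big|\tanh\Big(\frac\kappa J\sum_lz_l\Big)\Big|\le\kappa.$$
Hence $Q_\pm=\frac12(P_++P_-)\pm\frac1{2\kappa}(P_+-P_-)$ are probability laws. Sample from $Q_+$ or $Q_-$ according to the observed answer. That answer has mean $\kappa c_{ijk}$, so the sample has law $P_{c_{ijk}}$. By a fair coin, give each sign to $(i,j,k)$ or its negative to $(i,k,j)$. ∎

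We work in this model from now on. Let $\hat c_{ijk}$ be $2/(p\kappa')$ times the sum of the signs of $(i,j,k)$. These estimates are independent, with mean $c_{ijk}$ and variance $1/\lambda$.

For $\tau\in[0,1]$, consider the level set $A=\{j:S_{ij}>\tau\}$. Let $u_i(\tau)$ count its elements outside the first $|A|$ positions of $\pi_i$. Replacing each level set by these first positions and integrating over $\tau$ gives a matrix in $\mathcal R$. Hence
$$\delta\le2\sum_i\int_0^1u_i(\tau)\,d\tau.\tag{4}$$

### B.2 Local Sorting

The following procedure is a version of the multistage sorting of Mao et al. (2018).

**Lemma 3 (Local sorting).** *One can compute rankings with $\mathbb E\delta\le CN\log^4N/q$.*

*Proof.* Split the signs at random into $K=\lceil\log_2N\rceil$ independent parts. Each part gives unbiased estimates of the $c_{ijk}$. They are compound Poisson variables with variance $v=K/\lambda$ and jumps of size at most $v$.

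Suppose that $\|\pi_i-\pi_i^*\|_\infty\le w$, where $w\ge1$. We estimate
$$\pi_i^*(j)=\frac{N+1}2-\frac12\sum_kc_{ijk}.$$
When $|\pi_i(k)-\pi_i(j)|>2w$, the current ranking gives $c_{ijk}$ correctly. For the at most $5w$ remaining $k$, use a fresh part. The error is centred, with variance at most $5wv/4$ and jumps at most $v/2$. By Bernstein's inequality, its absolute value exceeds $w/4$ with probability at most $2e^{-w/(42v)}$.

If all errors are at most $w/4$, then the $l$-th smallest estimate is within $w/4$ of $l$. Sorting the estimates thus gives a ranking within $w/2$ of $\pi_i^*$.

Start from arbitrary rankings and $w=N$. Halve $w$ in this way until $w\le w_0=300v\log N$. This takes at most $K$ rounds and fails with probability at most $2KN^2\cdot N^{-7}\le N^{-2}$. On success $u_i(\tau)\le w_0$, because each level set is a prefix of $\pi_i^*$. By (4), $\mathbb E\delta\le2Nw_0+1$. ∎

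### B.3 Joint Sorting

When $p\ll1/N$, an anchor has too few answers to be sorted on its own. We therefore minimize a weighted number of inversions over all anchors together. The weights are modelled on monotonicity testing (Ergün et al., 2000). For $h\ge1$, put
$$W_{ijk}=\frac1{|\pi_i(j)-\pi_i(k)|+h},\qquad V(\pi)=\sum_i\ \sum_{\pi_i(j)<\pi_i(k)}W_{ijk}\,(S_{ik}-S_{ij})_+.$$

**Lemma 4 (Weighted inversions).** $\delta\le16V(\pi)+2Nh$.

*Proof.* Consider a binary string with $g$ ones, of which $u$ lie after position $g$. An *inversion* is a zero at position $a$ and a one at position $b>a$. Let $V_0$ be the sum of $1/(b-a+h)$ over the inversions. By (4) and integration over $\tau$, it suffices to prove $u\le8V_0+h$.

Keep each position independently with probability $1/h$. Let $V'$ be the sum, over the inversions of the shortened string, of the reciprocal distance in that string. Two kept positions at original distance $\ell$ have new distance $1+\mathrm{Bin}(\ell-1,1/h)$. Its reciprocal has mean at most $\min\{1,h/\ell\}\le2h/(\ell+h)$. Hence $\mathbb EV'\le2V_0/h$.

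Scan the shortened string from left to right, matching each one to the latest unmatched zero if there is any. If $a$ is matched to $b$, then ones fill at least half of $(a,b]$. Each matched zero thus contributes at least $1/2$ to $V'$.

Let $X$ count the kept zeros among the first $g$ original positions, and $Y$ the kept ones after them. There are at least $\min\{X,Y\}$ matches. The variables $X,Y$ are independent $\mathrm{Bin}(u,1/h)$, so
$$\mathbb E\min\{X,Y\}=\frac uh-\frac12\mathbb E|X-Y|\ge\frac uh-\sqrt{\frac u{2h}}\ge\frac12\Big(\frac uh-1\Big).$$
Therefore $\frac14(u/h-1)\le2V_0/h$, as required. ∎

**Lemma 5 (Joint sorting).** *If $S$ is positive semidefinite, one can compute rankings with $\mathbb E\delta\le CN^2(qN^2)^{-1/3}\log N$.*

*Proof.* Take $h=(N\log N/\lambda)^{1/3}$. It suffices to show $\mathbb E\delta\le CNh$. We may assume $h\le N/2$, since $\delta\le N^2$. This implies $pN^3\ge16N$.

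List the signs in random order and use the first $m_0=\lfloor pN^3/4\rfloor$. By Chebyshev's inequality, there are too few with probability at most $8/(pN^3)\le1/N$. In that case return arbitrary rankings, which adds at most $N$ to $\mathbb E\delta$. Otherwise we have $m_0$ independent samples $(i,j,k,z)$, with $(i,j,k)$ uniform and $\mathbb E[z\mid i,j,k]=\kappa'c_{ijk}$.

We use matrix multiplicative weights, as in Hazan et al. (2012). At step $t$, let $X_t$ be $\exp(\beta\sum_{l<t}G_l)$ divided by its trace. Let $\pi_i^t$ sort row $i$ of $X_t$ in decreasing order. Let $c^t$ and $W^t$ be the comparison signs and the weights of these rankings. On reading the next sample, set
$$G_t=W^t_{ijk}\Big(\frac z{\kappa'}-c^t_{ijk}\Big)E_{ijk},\qquad E_{ijk}=\frac{e_i(e_j-e_k)^\top+(e_j-e_k)e_i^\top}2.$$
The output is $\pi^t$ for a uniformly random $t\le m_0$.

If $\beta\|G_t\|\le1$ for all $t$, the Golden–Thompson inequality and $e^A\preceq I+A+A^2$ give the standard bound
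$$\lambda_{\max}\Big(\sum_tG_t\Big)\le\frac{\log N}\beta+\sum_t\langle X_t,G_t\rangle+\beta\sum_t\langle X_t,G_t^2\rangle.\tag{5}$$

Write $\mathbb E_t$ for expectation given the earlier samples. For symmetric $X$ we have $\langle X,E_{ijk}\rangle=X_{ij}-X_{ik}$. The signs $c^t$ agree with the order of the rows of $X_t$, and the signs $c$ agree with that of $S$. Hence
$$\mathbb E_t\langle X_t,G_t\rangle\le0,\qquad\mathbb E_t\langle S,G_t\rangle=4V(\pi^t)/N^3.$$

Next, $E_{ijj}=0$ and $\|E_{ijk}x\|^2\le x_i^2+x_j^2+x_k^2$. Also $\sum_{k\ne j}(W^t_{ijk})^2\le2/h$. It follows that
$$\mathbb E_tG_t^2\preceq\nu I\quad\text{with}\quad\nu=\frac{24}{\kappa'^2N^2h},\qquad\text{and}\qquad\|G_t\|^2\le\frac{12}{\kappa'^2h^2}.$$
Choose $\beta=\sqrt{\log N/(m_0\nu)}$. Since $m_0\ge pN^3/8$ and $p\ge2\lambda$, we get $\beta^2\|G_t\|^2\le2h^2/N^2\le1$. So (5) applies.

Positive semidefiniteness gives $\langle S,\sum_tG_t\rangle\le\operatorname{tr}(S)\,\lambda_{\max}(\sum_tG_t)$, and $\operatorname{tr}S\le N$. Taking expectations,
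$$\frac{4m_0}{N^3}\,\mathbb EV(\pi)\le2N\sqrt{m_0\nu\log N}.$$
Thus $\mathbb EV(\pi)\le5N\sqrt{N\log N/(\lambda h)}=5Nh$. Lemma 4 completes the proof. ∎

### B.4 The Ball Perceptron

Let $\phi_t=(c_{atb})_{a,b\in[N]}$ and $\hat\phi_t=(\hat c_{atb})_{a,b\in[N]}$. The ball perceptron predicts the sign of $\langle\hat w_t,\hat\phi_t\rangle$, where $\hat w_t=\sum_{l<t}\alpha_l\hat\phi_l$.

**Lemma 6 (Ball perceptron).** $\gamma^6\,\mathbb E(M/N)^4\le C\big(\lambda^{-1}N^{-3/2}+\lambda^{-1/2}N^{-1}\big)$.

*Proof.* Put $\zeta_t=\hat\phi_t-\phi_t$, $w_t=\sum_{l<t}\alpha_l\phi_l$ and $w=w_{N+1}$. We bound $\|w\|^2$ from both sides.

Since $\alpha_t\langle\hat w_t,\hat\phi_t\rangle\le0$, we have $\mathbb E\|\hat w_t\|^2\le\sum_l\mathbb E\|\hat\phi_l\|^2\le2N^3/\lambda$. The same inequality gives
$$\alpha_t\langle w_t,\phi_t\rangle\le|\langle\hat w_t,\zeta_t\rangle|+\sum_{l<t}|\langle\zeta_l,\phi_t\rangle|.$$
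The vector $\zeta_t$ is independent of $\hat w_t$, and $\phi_t$ is fixed. The right-hand side thus has expectation at most $\sqrt2N^{3/2}/\lambda+N^2/\sqrt\lambda$. Summing the increments of $\|w_t\|^2$ yields
$$\mathbb E\|w\|^2\le3N^{5/2}/\lambda+3N^3/\sqrt\lambda.\tag{6}$$

Now fix an anchor $a$. Let $P(r)$ be the sum of the first $r$ entries of $\alpha$ in the order $\pi_a^*$. If $b$ has rank $r$, then $w_{ab}=P(r-1)+P(r)-P(N)$. Put $\mu_a=\max_b|w_{ab}|\le N-1$. Taking $r=1$ gives $|P(N)|\le\mu_a+1$, and then $|P(r)|\le\mu_a+1$ for every $r$. Row $a$ of $S$ is an average of indicators of prefixes, so $|(S\alpha)_a|\le\mu_a+1$.

The coordinate $w_{ab}$ changes by at most $2$ between consecutive ranks. At least $\mu_a/4$ ranks therefore have $|w_{ab}|\ge\mu_a/2$, and $\sum_bw_{ab}^2\ge\mu_a^3/16$.

By (2), the average of $\mu_a+1$ over the $M$ mistakes is at least $\gamma^2M$. Jensen's inequality gives
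$$\gamma^6M^4\le\sum_a(\mu_a+1)^3\le64\|w\|^2+4N.$$
Together with (6), this proves the lemma. ∎

**Proof of the theorem.** By (2) and Theorem 1, the ordinal perceptron satisfies $\gamma^2\mathbb EM^2\le CN\log^2N+65\,\mathbb E\delta$. Apply Lemma 3 in case 1 and Lemma 5 in case 2. In case 3 apply Lemma 6. If the constant in the theorem is large enough, each case gives $\mathbb EM\le N/5$ in the simulated model. The simulation adds at most $1/256$ to $\mathbb EM$. ∎

## C Proof of Theorem 3

Let $D$ be the relevant minimum. Use the corresponding weak learner of Theorem 2, with $N=\lceil CD\log^4n\rceil$. If $N>n$, the claim is trivial.

Put $u_t=y_0\sum_{j\le t}h_j(x_0)$. The error is at most $\mathbb E\Psi_T(u_T)$. Hoeffding's inequality gives $\Psi_0(0)\le e^{-T/8}\le1/n$. Since $\Psi_{t-1}(u)=\frac34\Psi_t(u+1)+\frac14\Psi_t(u-1)$,
$$\Psi_t(u_t)-\Psi_{t-1}(u_{t-1})=\omega_t(u_{t-1})\Big(\mathbb I[h_t(x_0)\ne y_0]-\frac14\Big).\tag{7}$$
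For the analysis, also accept the test example in round $t$ with probability $\omega_t(u_{t-1})$. The expectation of (7) is unchanged if we replace $\omega_t(u_{t-1})$ by the indicator of this acceptance.

Condition on the earlier batches, the answers among them, and the coins used for them. Consider the $B+1$ examples formed by batch $t$ and the test example. The earlier votes for each of them use only its own coins and questions that contain no other of these $B+1$ examples. These examples, together with their tags and acceptance indicators, are therefore i.i.d.

Condition further on which of them are accepted. The accepted examples are i.i.d. Almost surely they have distinct tags and lie in the set of Definition 1. No question among them has been used so far.

Suppose that the test example and at least $N-1$ others are accepted. The weak learner then receives an i.i.d. list, in which the position of the test example is uniform and independent of the list. By Theorem 2, $h_t(x_0)$ is wrong with probability at most $1/4$. This case contributes at most $0$ to the expectation of (7).

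In the remaining case, the test example is accepted and fewer than $N$ examples are accepted in total. By exchangeability, this has probability at most $N/(B+1)\le NT/n$. Summing over the rounds,
$$\mathbb P[H(x_0)\ne y_0]\le\frac{1+NT^2}n\le\frac{CD\log^6n}n.\qquad∎$$

## D Proof of Theorem 4

**From noise to missing answers.** We use the comparison argument of Polyanskiy and Wu (2020). If $\tilde Z$ is a bit $Z$ flipped independently with probability $\eta$, then $I(U;\tilde Z)\le\kappa^2I(U;Z)$ for every random variable $U$ (Evans and Schulman, 1999).

Condition on any side information about the examples, and on the outcomes of all questions but one. Let $Z$ be the true answer to the remaining question. Its outcome carries at most $p\kappa^2I(y_0;Z)$ information about $y_0$. This is exactly what it would carry if it were answered without noise with probability $q$. We can change the questions one at a time, so it suffices to bound the mutual information in the noiseless model with rate $q$.

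By Pinsker's inequality, a uniform sign cannot be predicted with error below $1/4$ from $(\log2)/8$ nats of information.

**Common construction.** Take $k$ clusters, each of mass $\mu\le1/k$, with balanced labels and diameter at most $2$. Put the remaining mass on one positive point, which forms an extra cluster. All distances between different clusters equal $3$.

Condition on the test example lying in a given one of the $k$ clusters. Reveal the training labels, all tags and all cluster memberships. This determines the true answer to every question that is not contained in a single cluster. Questions inside other clusters are conditionally independent of everything in the test cluster. Only questions inside the test cluster matter, and we call them *internal*. Put $v=n\mu$.

**First claim.** Each of the $k$ clusters consists of two points with opposite labels, at distance $1$. The similarity $s=\mathbb I[d=0]$ is positive semidefinite. By Cauchy–Schwarz it gives margin $(2k+1)^{-1/2}$, so we can take $k=\lfloor1/(3\gamma^2)\rfloor$.

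Let $\mu=\min\{1/k,\ 1/(4n\sqrt q)\}$. Some internal question containing the index $0$ is answered with probability at most $\frac32v^2q\le1/8$. This event is observed and is independent of $y_0$. Outside it, the observations are independent of $y_0$. The information is thus at most $(\log2)/8$, and the overall error is at least $k\mu/4$.

**Second claim.** Let $L=\lceil100/q^2\rceil$. Each of the $k$ clusters has $L$ points of each label, all of equal mass. Draw the distances inside the clusters independently:

- for equal labels, uniformly on $[1,\frac54]\cup[\frac74,2]$;
- for opposite labels, uniformly on $(\frac54,\frac74)$.

The triangle inequality always holds. Both laws are symmetric about $3/2$. A comparison between two independent distances is therefore a fair coin, whatever the labels.

*The margin.* Take $s=\mathbb I[d\le5/4]$. Within each class of a cluster, the pairs with $s=1$ form a random graph $G(L,1/2)$. It has an independent set of size $a=\lceil2\log_2L\rceil+3$ with probability at most $L^a2^{-a(a-1)/2}\le L^{-2}$. Condition each of these graphs on having no such set.

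Any sequence of $M$ examples then defines a graph, with edges where $s=1$, of independence number at most $3ka$. Its edges join equal labels. By Turán's theorem,
$$\sum_{i,j}y_iy_js(x_i,x_j)=\sum_{i,j}s(x_i,x_j)\ge\frac{M^2}{3ka}.$$
Take $k=\lfloor1/(3a\gamma^2)\rfloor$. Since $a\le C\log(2/q)$, the assumption on $\gamma$ ensures $k\ge1$. Every distribution drawn in this way has margin $\gamma$.

*The error.* Let $\mu=\min\{1/k,\ 1/(8nq^{2/3})\}$. Consider the ideal model in which the examples of the test cluster are distinct points with independent, unconditioned distances. It differs from the actual model by at most $2L^{-2}+(v+v^2)/L\le1/20$ in total variation. We apply the reduction to missing answers within the ideal model.

Each question compares the distances of two pairs of examples. Call the set of answered questions *bad* if some answered internal question containing $0$ shares such a pair with another answered internal question. The second question either uses the same three examples, in two possible ways, or uses one new example, in four possible ways. Since $v\le q^{-2/3}/8$,
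$$\mathbb P[\text{bad}]\le\tfrac32v^2(2+4v)\,q^2\le\tfrac18.$$
This event is observed and is independent of $y_0$.

Outside it, the answered internal questions containing $0$ use disjoint pairs, which no other answered internal question uses. Their answers are independent fair coins, independent of the other answers, for either value of $y_0$. The other answered internal questions involve no distance to $x_0$. The information is again at most $(\log2)/8$.

The conditional error is thus at least $1/4$ in the ideal model and at least $1/5$ in the actual one. Averaging over the random metric shows that some fixed metric gives error at least $k\mu/5$. ∎

## E Proof of Theorem 5

For each $z\in[J]^3$ whose coordinates have greatest common divisor $1$, let $y_z(x)=\operatorname{sign}\cos(2\pi\langle z,x\rangle)$. There are at least $J^3(1-\sum_{l\ge2}l^{-3})\ge3J^3/4$ such vectors.

**First claim.** Put $\theta=2\pi z$ and $j=\|\theta\|$, so that $2\le j\le CJ$. For $0\le t\le\sqrt3$, define
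$$k(t)=\frac{\sin jt}{jt}\,e^{-t^2/2},\qquad\psi(t)=A\int_1^je^{-ut}\,\frac{du}u,\qquad\varphi=\frac{1+k+\psi}{2+A\log j}.$$
Extend $\varphi$ by a constant beyond $\sqrt3$. Differentiation gives
$$|k'(t)|\le3\min\{j,1/t\},\qquad-\psi'(t)=Ae^{-t}\,\frac{1-e^{-(j-1)t}}t\ge cA\min\{j,1/t\}.$$
For a large absolute constant $A$, the function $\varphi$ is therefore nonincreasing, with values in $[0,1]$.

The kernel $\psi\circ d$ is a mixture of Laplace kernels. The kernel $k\circ d$ has spectral density $\rho$, the convolution of the standard Gaussian density $g$ with the uniform law on the sphere of radius $j$. Hence $\varphi\circ d$ is positive semidefinite.

The points within distance $1$ of $\theta$ make up a fraction $1/(4j^2)$ of that sphere. It follows that $\rho(\theta+u)\ge cj^{-2}e^{-(\|u\|+1)^2/2}$. The function $f(x)=\cos(\langle\theta,x\rangle)e^{-\|x\|^2/2}$ thus satisfies
$$\|f\|_{k\circ d}^2\le\int_{\mathbb R^3}\frac{g(u)^2}{\rho(\theta+u)}\,du\le Cj^2,\qquad\text{so}\qquad\|f\|^2_{\varphi\circ d}\le Cj^2\log j.$$
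On the cube, $y_zf\ge e^{-3/2}|\cos\langle\theta,x\rangle|$, and the phase is uniform modulo $2\pi$. A large absolute multiple of $f$ therefore has expected hinge loss at most $1/100$.

**Second claim.** Any two of the vectors $z$ are linearly independent, so their phases are independent and uniform modulo $2\pi$. The labellings are thus centred and orthonormal. Bessel's inequality gives
$$\sum_z\big\|\mathbb E[y_z(x)\Lambda(x)]\big\|^2\le\mathbb E\|\Lambda(x)\|^2\le1.$$
For at least $99\%$ of the $z$, we have $\|\mathbb E[y_z\Lambda]\|\le CJ^{-3/2}$. For these labellings, the expected hinge loss of $\langle w,\Lambda\rangle+b$ is at least
$$1-\big\langle w,\mathbb E[y_z\Lambda]\big\rangle\ge1-C\|w\|J^{-3/2}.$$
It can be at most $1/2$ only if $\|w\|\ge cJ^{3/2}$. ∎
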